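# A One-Induction Proof of the Littman–Szepesvári Convergence Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Many reinforcement-learning algorithms improve an estimate by moving it toward targets computed from that same estimate. Littman and Szepesvári (1996) showed that such an algorithm converges if it converges when its targets are computed from the true solution instead. Their theorem assumes two Lipschitz bounds on the updates, a discounting relation between those bounds, and uniform forgetting of old values. This paper proves the theorem in full, for an arbitrary state space, with one induction followed by a passage to the limit. The proof uses no auxiliary lemma, no rescaling, no separate boundedness argument, and no sequence of shrinking stages. The same induction gives a tight limiting error bound when the approximation errors stay bounded but do not vanish.

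## 1 INTRODUCTION

A learning agent rarely knows the operator whose fixed point it is seeking. It sees noisy samples of that operator, a few states at a time, and applies them to its current estimate. The analysis is therefore circular: the estimate is accurate only if the targets are, and the targets are accurate only if the estimate is.

Theorem 1 of Littman and Szepesvári (1996) resolves this circularity. Alongside the real process, it considers a *reference process* that receives the same experience but computes its targets from the true fixed point. Under four conditions on the updates, restated in Section 3, convergence of the reference process implies convergence of the real one. The reference process is often just a running average at each state, so the theorem is easy to apply.

The published proofs are more involved than the applications. The original authors first treat an unperturbed recursion, then prove a rescaling lemma, and then treat the perturbed recursion (Szepesvári and Littman, 1996, 1999; Szepesvári, 1998). The most direct proof of the full theorem known to me is that of Szita, Takács, and Lőrincz (2002). It avoids rescaling, but it still bounds a majorizing process and then lowers the bound through a sequence of stages.

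The proof given here rests on one choice. At any sufficiently late time $k$, one can write down a level $M_k$ for which a single inequality propagates by induction. That inequality shows both that the error never exceeds $M_k$ and that the limiting gap between the two processes is at most $\gamma M_k$, where $\gamma<1$. Since $M_k$ is asymptotically the gap itself, the gap tends to zero.

Section 2 recalls the model that motivates the theorem. Section 3 states and proves the theorem, and can be read on its own. Section 4 extends the argument to persistent errors and treats two learning algorithms. Section 5 compares the proof with earlier ones.

## 2 THE GENERALIZED MODEL

For a nonempty set $X$, let $B(X)$ be the space of bounded real functions on $X$, with norm $\|f\|=\sup_x|f(x)|$. Products, absolute values, and inequalities of functions are taken pointwise.

A generalized Markov decision process (MDP) has states $S$, actions $A$, a reward function $R\in B(S\times A)$, and a discount factor $0\le\gamma<1$. It also has two operators that do not expand distances:

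$$\bigoplus:B(S)\to B(S\times A),\qquad \bigotimes:B(S\times A)\to B(S).$$

The first evaluates the possible successors of a state-action pair, and the second combines the values of the actions at a state. The operator

$$TV=\bigotimes\Big(R+\gamma\bigoplus V\Big)$$

is then a contraction, and its fixed point $V^*$ is the optimal value function.

An expectation over successors and a maximum over actions give an ordinary MDP. Replacing the maximum by a minimax value gives a zero-sum game. Replacing the expectation by a minimum over possible successors gives a worst-case criterion. The next section uses none of this structure.

## 3 CONVERGENCE THEOREM

Let $X$ be any nonempty set and let $T:B(X)\to B(X)$. A learning rule is a sequence of random operators

$$T_t:B(X)\times B(X)\to B(X).$$

In $T_t(U,V)$, which Littman and Szepesvári write as $[T_tU]V$, the function $U$ is the estimate being revised and $V$ supplies the targets. The sequence $T_t$ *approximates $T$ at $V$* if the iterates $U_{t+1}=T_t(U_t,V)$, started from any $U_0\in B(X)$, satisfy $\|U_t-TV\|\to0$ with probability 1.

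**Theorem 1 (Littman and Szepesvári, 1996).** *Suppose that $TV^*=V^*$ and that $T_t$ approximates $T$ at $V^*$. Take any $V_0\in B(X)$ and set $V_{t+1}=T_t(V_t,V_t)$. Suppose there are possibly random functions $F_t,G_t:X\to[0,1]$ such that, with probability 1:*

1. *for all $t$ and all $U,U'\in B(X)$,*
$$|T_t(U,V^*)-T_t(U',V^*)|\le G_t\,|U-U'|;$$

2. *for all $t$ and all $U,V\in B(X)$,*
$$|T_t(U,V^*)-T_t(U,V)|\le F_t\,\|V^*-V\|;$$

3. *for every $k>0$, $\big\|\prod_{t=k}^nG_t\big\|\to0$ as $n\to\infty$;*

4. *for some $0\le\gamma<1$ and all sufficiently large $t$, $F_t\le\gamma(1-G_t)$ on $X$.*

*Then $\|V_t-V^*\|\to0$ with probability 1.*

**Proof.** Let $U_0=V_0$ and $U_{t+1}=T_t(U_t,V^*)$. Fix an outcome for which Conditions 1–4 hold and $\|U_t-V^*\|\to0$. Almost every outcome qualifies. Put $\delta_t=|V_t-U_t|\in B(X)$, and let $k>0$ be any time from which the inequality in Condition 4 holds.

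Compare both $V_{t+1}$ and $U_{t+1}$ with $T_t(V_t,V^*)$. Conditions 1, 2, and 4 give

$$\delta_{t+1}\le G_t\,\delta_t+(1-G_t)\,\gamma\|V_t-V^*\|\qquad(t\ge k).\tag{1}$$

Define the finite numbers

$$\varepsilon_k=\sup_{t\ge k}\|U_t-V^*\|,\qquad M_k=\max\Big\{\|\delta_k\|+\varepsilon_k,\ \frac{\varepsilon_k}{1-\gamma}\Big\},$$

so that $\delta_k$ and $\gamma M_k$ are both at most $M_k-\varepsilon_k$. Write $\Pi_t=G_k\cdots G_{t-1}$, with $\Pi_k=1$. We claim that

$$\delta_t\le\Pi_t\,\delta_k+(1-\Pi_t)\,\gamma M_k\qquad(t\ge k).\tag{2}$$

At $t=k$ this is an equality. Suppose it holds at $t$. Its right side is a convex combination of $\delta_k$ and $\gamma M_k$, so $\delta_t\le M_k-\varepsilon_k$, and hence $\|V_t-V^*\|\le M_k$. Substituting this bound and (2) into (1) gives

$$\delta_{t+1}\le G_t\Pi_t\,\delta_k+(1-G_t\Pi_t)\,\gamma M_k,$$

which is (2) at $t+1$.

Let $L=\limsup_t\|\delta_t\|$. By (2) and Condition 3, $L\le\gamma M_k$, so $L$ is finite. This holds for every large $k$, and $\limsup_kM_k=L$ because $\varepsilon_k\to0$. Thus $L\le\gamma L$, which forces $L=0$. Finally, $\|V_t-V^*\|\le\|\delta_t\|+\|U_t-V^*\|\to0$. ∎

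Inequality (2) has a direct interpretation. At state $x$, the gap that existed at time $k$ retains weight $\Pi_t(x)$. The remaining weight belongs to later targets, each of which contributes at most $\gamma M_k$. The level $M_k$ is the smallest one that leaves room for the reference error $\varepsilon_k$ above both contributions. This is why the induction supplies its own bound on $\|V_t-V^*\|$.

The argument treats one outcome at a time, so it needs no independence or adaptedness. Both $\gamma$ and the starting time in Condition 4 may depend on the outcome.

That starting time must be common to all states, since otherwise the statement is false. For example, take $X=\{0,1,\dots\}$ and $T\equiv0$. Let $F_t$ be the indicator of $\{x>t\}$, let $G_t=0$, and let $T_t(U,V)=F_tV$. Each state eventually satisfies Condition 4, and all the other hypotheses hold. Yet $V_0\equiv1$ gives $\|V_t\|=1$ for every $t$.

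## 4 APPLICATIONS

The first application reuses the proof. The other two recover known consequences of the theorem. Nothing in this section is needed for Theorem 1.

### 4.1 PERSISTENT ERRORS

Szepesvári and Littman (1999) allow a vanishing additive error in Condition 2. Szita et al. (2002) allow a reference process that only approaches a neighborhood of $V^*$. Both variations can be absorbed into $\varepsilon_k$.

**Theorem 2.** *Let $V^*,U_0,V_0\in B(X)$, and set $U_{t+1}=T_t(U_t,V^*)$ and $V_{t+1}=T_t(V_t,V_t)$. Consider an outcome for which $F_t,G_t:X\to[0,1]$ satisfy Conditions 1, 3, and 4, and for which real numbers $\lambda_t\ge0$ satisfy*

$$|T_t(U,V^*)-T_t(U,V)|\le F_t\,\big(\|V^*-V\|+\lambda_t\big)$$

*for all $t,U,V$. If $\kappa=\limsup_t\|U_t-V^*\|$ and $\lambda=\limsup_t\lambda_t$ are finite, then*

$$\limsup_t\|V_t-V^*\|\le\frac{\kappa+\gamma\lambda}{1-\gamma}.$$

**Proof.** Inequality (1) now holds with $\|V_t-V^*\|+\lambda_t$ in place of $\|V_t-V^*\|$. Set

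$$\varepsilon_k=\sup_{t\ge k}\big(\|U_t-V^*\|+\lambda_t\big)$$

and define $M_k$ as before. The bound $\delta_t\le M_k-\varepsilon_k$ implies $\|V_t-V^*\|+\lambda_t\le M_k$. The induction for (2) is therefore unchanged, and $L\le\gamma M_k<\infty$. Letting $k\to\infty$ gives

$$L\le\gamma\max\Big\{L+\kappa+\lambda,\ \frac{\kappa+\lambda}{1-\gamma}\Big\}.$$

Whichever term attains the maximum, $L\le\gamma(\kappa+\lambda)/(1-\gamma)$. The result follows from $\limsup_t\|V_t-V^*\|\le L+\kappa$. ∎

The bound is attained. Take one state, $V^*=0$, $G_t=0$, $F_t=\gamma$, and $\lambda_t=\lambda$. Let $T_t(U,0)=\kappa$, and let $T_t(U,V)=\kappa+\gamma(|V|+\lambda)$ for $V\ne0$. From $V_0=1$, the iterates converge to $(\kappa+\gamma\lambda)/(1-\gamma)$.

### 4.2 GENERALIZED Q-LEARNING

Let $X=S\times A$ be finite, and let $\bigoplus$ be expectation under a transition function $P$. Let $Q^*$ be the fixed point of the contraction $Q\mapsto R+\gamma\bigoplus\bigotimes Q$. At time $t$, the agent tries a pair $z_t\in X$ and observes a successor $y_t$ and a reward $r_t$. Generalized Q-learning is the iteration $Q_{t+1}=T_t(Q_t,Q_t)$, where

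$$T_t(U,Q)=(1-\alpha_t)\,U+\alpha_t\Big(r_t+\gamma\big[\textstyle\bigotimes Q\big](y_t)\Big)$$

and the learning rate $\alpha_t:X\to[0,1]$ vanishes off $z_t$.

Assume the following for some filtration $(\mathcal H_t)$:

- $z_t$ and $\alpha_t$ are $\mathcal H_t$-measurable, and $y_t$ and $r_t$ are $\mathcal H_{t+1}$-measurable.
- Given $\mathcal H_t$, the successor $y_t$ has law $P(z_t,\cdot)$, and $r_t$ has mean $R(z_t)$ and variance bounded by a constant.
- With probability 1, $\sum_t\alpha_t(z)=\infty$ and $\sum_t\alpha_t(z)^2<\infty$ for every $z$.

Conditions 1, 2, and 4 hold with $G_t=1-\alpha_t$ and $F_t=\gamma\alpha_t$. Condition 3 follows from $1-\alpha\le e^{-\alpha}$ and the finiteness of $X$.

For the reference process, we use a standard scalar form of the Robbins–Monro theorem (see Bertsekas and Tsitsiklis, 1996, Chapter 4):

> Let $\beta_t\in[0,1]$ be $\mathcal H_t$-measurable, with $\sum\beta_t=\infty$ and $\sum\beta_t^2<\infty$ almost surely. Let $w_t$ be $\mathcal H_{t+1}$-measurable, with $E[w_t\mid\mathcal H_t]=0$ and $E[w_t^2\mid\mathcal H_t]$ bounded by a constant. Then the iterates $W_{t+1}=(1-\beta_t)W_t+\beta_tw_t$ converge to 0 almost surely.

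For each $z$, apply this with $W_t=U_t(z)-Q^*(z)$, $\beta_t=\alpha_t(z)$, and

$$w_t=\mathbf 1\{z_t=z\}\Big(r_t+\gamma\big[\textstyle\bigotimes Q^*\big](y_t)-Q^*(z)\Big).$$

The fixed-point equation makes the conditional mean of $w_t$ zero. Its conditional variance is bounded because that of $r_t$ is bounded and $\bigotimes Q^*$ is a fixed bounded function. Hence $U_t\to Q^*$, and Theorem 1 gives $Q_t\to Q^*$ with probability 1.

### 4.3 MODEL-BASED METHODS

Let $X=S$ be finite, and let $\widehat T_t$ be the operator of the model estimated at time $t$. The algorithm updates a set $\tau_t\subseteq S$ of states. That is, $T_t(U,V)$ equals $\widehat T_tV$ on $\tau_t$ and equals $U$ elsewhere. Assume that, with probability 1, every $\widehat T_t$ is a $\gamma$-contraction, $\widehat T_tV^*\to V^*$, and each state belongs to infinitely many $\tau_t$.

Conditions 1–4 hold with $G_t=1-\mathbf 1_{\tau_t}$ and $F_t=\gamma\mathbf 1_{\tau_t}$. Once a state $x$ has been updated, $U_t(x)=[\widehat T_sV^*](x)$, where $s$ is its latest update time before $t$. Since $s\to\infty$ with $t$, the reference process converges to $V^*$. Theorem 1 then gives $V_t\to V^*$ with probability 1.

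## 5 CONCLUSIONS

This paper derived the Littman–Szepesvári theorem, under its original hypotheses, from the single inductive inequality (2).

**Other Results.** For each $k>0$ from which Condition 4 holds, the proof gives the explicit estimate

$$\|V_t-V^*\|\le\min\big\{M_k,\ \|\Pi_t\|\,\|\delta_k\|+\gamma M_k+\varepsilon_k\big\}\qquad(t\ge k).$$

It also shows that, under Conditions 1–4, the approximation hypothesis is necessary. Suppose $\|V_t-V^*\|\to0$, and take any $U_0$. Iterating (1) gives (2) with $\sup_{t\ge k}\|V_t-V^*\|$ in place of $M_k$. This supremum tends to zero with $k$, so $L=0$ and $\|U_t-V^*\|\to0$.

**Related Work.** Theorem 1, the comparison with $U_t$, the one-step inequality (1), and the applications in Sections 4.2 and 4.3 are due to Littman and Szepesvári. Their route from (1) to convergence is laid out in Sections 3.2–3.4 of Szepesvári (1998). It builds on the rescaling method of Jaakkola, Jordan, and Singh (1994).

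The closest earlier proof at the same generality is that of Szita et al. (2002). Their Lemma C.1 studies the majorizing recursion $w_{t+1}=G_tw_t+F_t(\|w_t\|+h)$ and obtains $\limsup_t\|w_t\|\le(1+\gamma)h/(1-\gamma)$. It proceeds in stages, each with its own bound, starting time, and confidence level. The proof in Section 3 needs neither the majorizing recursion nor the stages. As adapted in Section 4.1, it also replaces their factor $1+\gamma$ by $\gamma$.

The right side of (2) has the form of the comparison sequence that Tsitsiklis (1994) uses within one stage, after establishing boundedness separately. Staged arguments remain in use, for example in Regehr and Ayoub (2021) and Chang and Bansal (2026). A limiting bound like that of Theorem 2, for finitely many coordinates and iterates assumed to be bounded, is due to Sayin, Parise, and Ozdaglar and is restated in Sayin et al. (2021, Appendix D.2).

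Inductive envelopes have also been used in finite-time analysis. Wainwright (2019) gives one for monotone operators with a step size shared by all coordinates. Peng (2026) gives one for constant-step asynchronous Q-learning in finite MDPs. Neither setting covers Theorem 1.

Concluding from $L\le\gamma L$ is a standard device for sequences already known to be bounded. The contribution here is to run (2) from an arbitrary late time at the explicit level $M_k$, so that one induction yields both $L<\infty$ and $L\le\gamma L$.

**Future Work.** The definition of $M_k$ depends on $\gamma<1$. It would be useful to find a comparably short argument for average-reward problems, where this margin is not available.

**Conclusion.** In the Littman–Szepesvári theorem, probability is needed only to verify the hypotheses. Once they hold along a sample path, boundedness and convergence follow together from one convex-combination inequality.

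## References

Bertsekas, D. P., and Tsitsiklis, J. N. (1996). *Neuro-Dynamic Programming*. Athena Scientific.

Chang, L.-C., and Bansal, S. (2026). Q-learning for reachability in MEC-free MDPs. arXiv:2610.01781.

Jaakkola, T., Jordan, M. I., and Singh, S. P. (1994). On the convergence of stochastic iterative dynamic programming algorithms. *Neural Computation*, 6(6).

Littman, M. L., and Szepesvári, C. (1996). A generalized reinforcement-learning model: Convergence and applications. *Proceedings of the Thirteenth International Conference on Machine Learning*.

Peng, Y. (2026). Hitting-time bounds for asynchronous Q-learning. arXiv:2610.13901.

Regehr, M. T., and Ayoub, A. (2021). An elementary proof that Q-learning converges almost surely. arXiv:2108.02827.

Sayin, M. O., Zhang, K., Leslie, D. S., Başar, T., and Ozdaglar, A. (2021). Decentralized Q-learning in zero-sum Markov games. arXiv:2106.02748.

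Szepesvári, C. (1998). *Static and Dynamic Aspects of Optimal Sequential Decision Making*. PhD thesis, József Attila University.

Szepesvári, C., and Littman, M. L. (1996). Generalized Markov decision processes: Dynamic-programming and reinforcement-learning algorithms. Technical Report CS-96-11, Brown University.

Szepesvári, C., and Littman, M. L. (1999). A unified analysis of value-function-based reinforcement-learning algorithms. *Neural Computation*, 11(8).

Szita, I., Takács, B., and Lőrincz, A. (2002). ε-MDPs: Learning in varying environments. *Journal of Machine Learning Research*, 3.

Tsitsiklis, J. N. (1994). Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 16(3).

Wainwright, M. J. (2019). Stochastic approximation with cone-contractive operators: Sharper $\ell_\infty$-bounds for Q-learning. arXiv:1905.06265.
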